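# A short proof of the memory capacity of BAM with weight fault

Claude

*Autonomous unpublished manuscript*

**Abstract** Leung, Sum and Ho used normal approximations to derive the capacity of the bidirectional associative memory (BAM) under multiplicative weight noise and open weight fault. This paper proves both capacity bounds from one elementary lemma, with the original constants and up to the endpoint. The library pairs are random and the layers have proportional sizes. The noise must satisfy a tail condition, which is weaker than a finite fourth moment and which we show to be necessary. The same lemma gives one-step correction of a fraction $\rho<1/2$ of independently placed input errors, with the capacity multiplied by $(1-2\rho)^2$. The originally stated factor $1-2\rho$ is false for one-step recall. We prove that it does hold when the recall process is iterated.

## 1 Introduction

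An associative network stores patterns as fixed points of a recall process. The bidirectional associative memory (BAM) [1] has two layers, with $n$ and $p$ neurons, and stores $m$ pairs of patterns in the weights between them. In hardware, these weights may be inaccurate or disconnected, so one wants to know how many pairs a faulty network can hold.

The fault-free Hopfield network is well understood. McEliece et al. [2] obtained the capacity $n/(2\log n)$, and the factor $(1-2\rho)^2$ for correcting $\rho n$ random errors in one step. Komlós and Paturi [3] and Burshtein [4] analyzed recall in several steps, and Löwe and Vermet [5] treated networks on random graphs. Sompolinsky [6] studied noisy and deleted weights by statistical mechanics. Bhattacharjee and Martin [7] treated both as random multipliers and estimated the capacity by a normal approximation.

For BAM, Leung, Sum and Ho [8] stated that a given library pair is a fixed point with probability tending to one if $m$ is less than

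$$
C=\frac{\min(n,p)}{2\nu\log\min(n,p)}. \tag{1}
$$

Here $\nu=1+\sigma^2$ for multiplicative noise of variance $\sigma^2$, and $\nu=1/(1-\epsilon)$ for open fault of rate $\epsilon$. They also stated that $\rho n$ input errors are corrected if $m<(1-2\rho)C$. Their argument uses eight lemmas, each of which replaces an error probability by a normal tail.

The difficulty is that the union bound needs an error probability of $o(1/n)$ for each neuron. The central limit theorem does not control probabilities this small, and at $m=C$ the Chernoff bound gives only $O(1/n)$. The usual remedies are a moderate deviation theorem, as in [2], or a theorem comparing sums of random signs with normal variables [9, 10].

This paper needs neither. We give the Chernoff parameter an imaginary part and average over it. A second order Taylor expansion and dominated convergence then give $o(1/n)$. This one lemma covers both layers, both fault models, and both clean and noisy inputs. No normal approximation or normal tail estimate enters the proof.

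The statements of [8] need two corrections, and we prove that both are unavoidable.

- Finite variance is not enough, even for noise with a symmetric density. We prove the bound (1) for exactly those noise distributions for which it is true. Open fault needs no extra assumption.
- The recall criterion in [8, Eqs. (23)–(25)] is a one-step criterion, for which the right factor is $(1-2\rho)^2$. With one more lemma, we prove that the iterated process does recall the pair throughout the stated range $m<(1-2\rho)C$.

The ingredients have classical sources. Integration along a vertical line in the complex plane underlies the saddlepoint and sharp large deviation methods [11, 12], of which our main lemma is a crude but sufficient form. Truncation before taking exponential moments follows Fuk and Nagaev [13]. The argument for iterated recall adapts the union bound over pairs of error sets in [3, 5].

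Section 2 describes the model. Section 3 proves the capacity and error correction results. Section 4, which those proofs do not use, shows that the two corrections are necessary. Section 5 concludes the paper.

## 2 Background

### 2.1 The BAM model

The library consists of pairs $(X_h,Y_h)\in\{-1,1\}^n\times\{-1,1\}^p$, $h=1,\dots,m$. The nominal weights are

$$
w_{ji}=\sum_{h=1}^m x_{ih}y_{jh},
$$

and the implemented weights form a matrix $\tilde W=(\tilde w_{ji})$. The recall process alternates the updates

$$
Y\leftarrow\operatorname{sgn}(\tilde WX),\qquad X\leftarrow\operatorname{sgn}(\tilde W^TY).
$$

A neuron with zero net input keeps its state. A pair is a *fixed point* if neither update changes it.

### 2.2 Multiplicative weight noise

In this model,

$$
\tilde w_{ji}=(1+b_{ji})w_{ji}, \tag{2}
$$

where the $b_{ji}$ are independent copies of a variable $b$ with mean zero and finite variance $\sigma^2$. They are independent of the library. We put $\nu=1+\sigma^2$. We do not require $b$ to be symmetric or to have a density.

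### 2.3 Open weight fault

In this model, each weight is independently set to zero with probability $\epsilon<1$. Dividing all weights by $1-\epsilon$ does not affect the recall process. The multiplier of each weight then has mean $1$ and second moment $1/(1-\epsilon)$. Hence open fault is a case of (2), with bounded $b$ and $\nu=1/(1-\epsilon)$, and it needs no separate analysis.

## 3 Analysis of the faulty BAM

### 3.1 Memory capacity

**(1) Assumptions and notation.**

- We let $n\to\infty$ with $p=rn$. The constant $r>0$ and the distribution of $b$ are fixed. "With high probability" means with probability tending to one.
- The components of the library pairs are independent equiprobable signs.
- Throughout Sect. 3, the noise satisfies
$$
\Pr(|b|>t)=o(t^{-4}\log^2t)\qquad(t\to\infty). \tag{T}
$$
This holds whenever $\mathrm E\,b^4<\infty$. It implies $\mathrm E|b|^3<\infty$, and it holds for $b$ if and only if it holds for $1+b$.

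As in [8], the results concern one given pair, say $(X_1,Y_1)$. Multiply the state of each neuron, and its component in every library pair, by its component in this pair. This change commutes with recall and preserves the distribution of the other pairs. So we may assume that all components of $X_1$ and $Y_1$ are $+1$, and then

$$
w_{ji}=1+\sum_{h=2}^m x_{ih}y_{jh}.
$$

For fixed $j$, the products $x_{ih}y_{jh}$ with $h\ge2$ are independent equiprobable signs, as one sees by conditioning on the $y_{jh}$. Thus *the entries in any one row of $\tilde W$ are independent and identically distributed*. The same holds for a column. A generic nominal weight $w$ has $\mathrm Ew=1$, $\mathrm Ew^2=m$ and $\mathrm Ew^4\le3m^2$. Therefore

$$
\mathrm E\tilde w=1,\qquad v:=\operatorname{Var}\tilde w\le\nu m,\qquad \mathrm E|\tilde w-1|^3=O(m^{3/2}). \tag{3}
$$

Since $x/\log x$ increases for $x\ge e$, we have $C\le n/(2\nu\log n)$ and $C\le p/(2\nu\log p)$ for large $n$.

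**(2) Two lemmas.** The first says that no single weight is comparable to $n$. For bounded $b$, and so for open fault, this is immediate from $|w|\le m$.

**Lemma 1** *If $m\le C$, there is a sequence $L=o(n)$, with $L\ge n/\sqrt{\log n}$, such that the event*
$$
G=\{|\tilde w_{ji}-1|\le L\text{ for all }i,j\}
$$
*has high probability.*

*Proof* Fix $\delta\in(0,1)$. When $w\ne0$, the number $t=\delta n/|w|$ lies between $2\delta\log n$ and $n$. Conditioning on $w$ and applying (T) to $1+b$ gives

$$
\Pr(|\tilde w|>\delta n)\le o(1)\,\frac{\mathrm Ew^4\,\log^2n}{n^4}=o(n^{-2}).
$$

So all $np$ weights are at most $\delta n$ in absolute value with high probability. Now let $\delta$ tend to zero slowly enough, and take $L=\delta n+1$. ∎

The second lemma is the main estimate.

**Lemma 2** *Fix $\gamma>0$ and $\alpha\ge\gamma^2$, and let $m\le(\gamma^2/\alpha)C$. For any nonrandom signs $s_1,\dots,s_n$, and uniformly in $j$,*

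$$
\Pr\Big(G\ \text{ and }\ \sum_i s_i\tilde w_{ji}\le\sum_i s_i-\gamma n\Big)=o(n^{-\alpha}).
$$

*The same holds for columns, with $p$ in place of $n$.*

*Proof* Put

$$
\xi_i=s_i(1-\tilde w_{ji}),\qquad S=\sum_i\xi_i-\gamma n,\qquad \lambda=\frac{2\alpha\log n}{\gamma n}.
$$

Let $H$ be the event that $|\xi_i|\le L$ for all $i$. Since $G\subset H$, it suffices to bound $\Pr(H,\,S\ge0)$, which does not depend on $j$.

Write $\iota=\sqrt{-1}$. The Fourier transform of the Cauchy density is $e^{-|x|}$, so

$$
\mathbf 1_{\{S\ge0\}}\le e^{\lambda S-\lambda|S|}=\int_{-\infty}^{\infty}e^{zS}\,\frac{d\tau}{\pi(1+\tau^2)},\qquad z=\lambda(1+\iota\tau).
$$

Take expectations over $H$, on which $S$ is bounded. By independence,

$$
\Pr(H,\,S\ge0)\le\int_{-\infty}^{\infty}\frac{|\phi(\tau)|\,d\tau}{\pi(1+\tau^2)},\qquad
\phi(\tau)=e^{-z\gamma n}\prod_{i=1}^n\mathrm E\big[e^{z\xi_i}\mathbf 1_{\{|\xi_i|\le L\}}\big]. \tag{4}
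$$

Fix $\tau$. Then $e^{|z|L}=n^{o(1)}$, and $|z|L\ge1$ for large $n$. With $u=z\xi_i$,

$$
\Big|e^{u}\mathbf 1_{\{|\xi_i|\le L\}}-1-u-\frac{u^2}{2}\Big|\le3e^{|z|L}|u|^3 .
$$

This is Taylor's formula if $|\xi_i|\le L$, and otherwise it follows from $|u|\ge1$. By (3), the right side has expectation at most $n^{-3/2+o(1)}$. Also $\mathrm E\xi_i=0$ and $z^2v=O(\log n/n)$. So, uniformly in $i$, each factor of the product in (4) equals

$$
1+\tfrac12z^2v+o(1/n)=\exp\big(\tfrac12z^2v+o(1/n)\big).
$$

It follows that

$$
|\phi(\tau)|=\exp\Big(-2\alpha\log n+(1-\tau^2)\frac{\lambda^2vn}{2}+o(1)\Big).
$$

The hypothesis on $m$ gives $v\le\gamma^2n/(2\alpha\log n)$, that is, $\lambda^2vn/2\le\alpha\log n$. Hence

$$
n^\alpha|\phi(\tau)|\le(1+o(1))\,n^{-\alpha\min(\tau^2,1)}. \tag{5}
$$

Thus $n^\alpha|\phi(\tau)|\to0$ for every $\tau\ne0$. Moreover, $|\phi(\tau)|\le\phi(0)$ for all $\tau$, and $n^\alpha\phi(0)$ is bounded by (5). Dominated convergence in (4) proves the claim. For columns, exchange the two layers. ∎

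**(3) Memory capacity.**

**Theorem 1** *Assume (T). If $m\le C$, a given library pair is a fixed point with high probability.*

*Proof* Apply Lemma 2 with $\gamma=\alpha=1$ and all $s_i=1$. The probability that some row sum or column sum of $\tilde W$ is nonpositive is at most

$$
\Pr(G^c)+p\cdot o(1/n)+n\cdot o(1/p)=o(1).
$$

These sums are the net inputs at $(X_1,Y_1)$. ∎

### 3.2 Error correction

**(1) Notation.** Fix $0\le\rho<1/2$. The stimulus is a copy of $X_1$ with at most $\rho n$ errors, or a copy of $Y_1$ with at most $\rho p$ errors. The error positions are independent of the library and the faults, so we may regard them as fixed. By symmetry, we treat a stimulus $(s_1,\dots,s_n)$ in the first layer. It satisfies $\sum_is_i\ge(1-2\rho)n$.

The pair is *recalled in one step* if it is a fixed point and the first update produces $Y_1$. This is the criterion of [8]. The pair is *recalled* if the process reaches it and stays there.

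**(2) One-step recall.**

**Theorem 2** *Assume (T). If $m\le(1-2\rho)^2C$, a given library pair is recalled in one step with high probability.*

*Proof* Apply Lemma 2 with $\gamma=1-2\rho$ and $\alpha=1$. The probability that $\sum_is_i\tilde w_{ji}\le0$ for some $j$ is at most $\Pr(G^c)+p\cdot o(1/n)=o(1)$. The fixed point property follows from Theorem 1. ∎

**(3) Iterated recall.** For larger $m$, the first update may leave some errors. The next lemma shows that small sets of neurons have little influence on each other. We use the standard bounds

$$
\mathrm Ee^{tR}\le e^{kt^2/2},\qquad \Pr(|R|>x)\le2e^{-x^2/(2k)}\quad(x>0) \tag{6}
$$

for a sum $R$ of at most $k$ independent equiprobable signs. Both follow from $\cosh t\le e^{t^2/2}$.

**Lemma 3** *Fix $\eta,\alpha>0$, and let $m\le C$. With high probability,*

$$
B(I,J):=\sum_{i\in I,\,j\in J}\tilde w_{ji}<\eta kn
$$

*for all integers $1\le k\le n^{1-\alpha}$ and all nonempty index sets $I,J$ with at most $k$ elements each.*

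*Proof* Let $G'$ be the event that all $|w_{ji}|\le3\sqrt n$. By (6), it fails with probability at most $2np\,e^{-2n/m}\le2p/n^3$. Put $\lambda=3\log n/(\eta n)$. Then $\lambda m=O(1)$ and $\lambda k=o(1)$. All estimates below are uniform in $k$, $I$ and $J$.

First condition on a library in $G'$. Let $u=\lambda b_{ji}w_{ji}$, which has conditional mean zero. On $G$, we have $|u|\le K:=\lambda(L+1+3\sqrt n)=o(\log n)$. For every real $u$,

$$
e^u\mathbf 1_{\{|u|\le K\}}\le1+u+e^Ku^2,
$$

by Taylor's formula and the positivity of the right side. The conditional mean of the right side is at most $1+9e^K\lambda^2\sigma^2n\le1+n^{-1+o(1)}$. The $b_{ji}$ are independent, and the product of at most $k^2$ such bounds is $e^{o(k)}$. Hence

$$
\mathrm E\big[e^{\lambda B(I,J)}\mathbf 1_{G\cap G'}\big]\le e^{o(k)}\,\mathrm E\exp\Big(\lambda\sum_{i\in I,\,j\in J}w_{ji}\Big). \tag{7}
$$

The last sum equals $|I||J|+\sum_{h\ge2}U_hV_h$, where the variables $U_h=\sum_{i\in I}x_{ih}$ and $V_h=\sum_{j\in J}y_{jh}$ are all independent. Let $Z$ be an independent standard normal variable. Using (6) twice,

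$$
\mathrm Ee^{\lambda U_hV_h}\le\mathrm Ee^{\lambda^2kU_h^2/2}=\mathrm Ee^{\lambda\sqrt k\,ZU_h}\le\mathrm Ee^{\lambda^2k^2Z^2/2}=(1-\lambda^2k^2)^{-1/2}.
$$

So for large $n$, the right side of (7) is at most $\exp(o(k)+\lambda k^2+m\lambda^2k^2)=e^{o(k)}\le2^k$. Markov's inequality gives

$$
\Pr\big(G\cap G',\ B(I,J)\ge\eta kn\big)\le(2n^{-3})^k.
$$

For each $k$ there are at most $(np)^k$ pairs $(I,J)$, and $\sum_{k\ge1}(2r/n)^k\to0$. ∎

**Theorem 3** *Assume (T). If $m\le(1-2\rho)C$, a given library pair is recalled with high probability, within $O(\log n)$ updates. The same holds if $m\le\theta C$ for any fixed $\theta\in(0,1)$.*

*Proof* For $\rho=0$, the first statement follows from Theorem 2. For $\rho>0$, it is a case of the second. So let $m\le\theta C$, and put $c=(1-\sqrt\theta)\min(1,r)$ and $d=1-2\rho$. The following events have high probability.

- Every row sum and column sum of $\tilde W$ exceeds $cn$. This follows from Lemma 2, with $\gamma=\sqrt\theta$ and $\alpha=1$, and the union bound.
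- The first update leaves at most $n^{1-d^2}$ errors. Indeed, by Lemma 2 with $\gamma=d$ and $\alpha=d^2$, the expected number of errors on $G$ is $o(n^{1-d^2})$, and Markov's inequality applies.
- The conclusion of Lemma 3 holds with $\eta=c/4$ and $\alpha=d^2$.

Suppose that all three occur. Let the layer just updated have $k$ errors, where $1\le k\le n^{1-d^2}$. The net input of a neuron in the other layer is the sum of all its weights, minus twice the sum of its weights to these $k$ neurons. If that neuron is wrong after the next update, its net input is nonpositive, so the latter sum exceeds $cn/2$. Any $\lceil k/2\rceil$ such neurons would give $B(I,J)>ckn/4$, contrary to Lemma 3.

Thus each update at least halves the number of errors. Once a layer has no error, the positive row and column sums make the other layer correct and keep both correct. ∎

### 3.3 Summary

Let $N=\min(n,p)$. The following bounds on $m$ suffice for success with high probability.

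| Requirement | Multiplicative noise satisfying (T) | Open fault |
|---|---|---|
| Fixed point | $\dfrac{N}{2(1+\sigma^2)\log N}$ | $\dfrac{(1-\epsilon)N}{2\log N}$ |
| One-step recall | $\dfrac{(1-2\rho)^2N}{2(1+\sigma^2)\log N}$ | $\dfrac{(1-2\rho)^2(1-\epsilon)N}{2\log N}$ |
| Iterated recall | $\dfrac{(1-2\rho)N}{2(1+\sigma^2)\log N}$ | $\dfrac{(1-2\rho)(1-\epsilon)N}{2\log N}$ |

The first row is [8, Eqs. (20), (22)], and the last row is [8, Eqs. (29), (32)]. In the last row, $1-2\rho$ may be replaced by any constant in $(0,1)$.

## 4 Sharpness

In this section we keep the model and normalization of Sect. 3.1, but we do not assume (T). We write $a=1+b$ and $a_{ji}=1+b_{ji}$.

### 4.1 Memory capacity

**Proposition 1** *Suppose that (T) fails, and let $m$ be the largest integer less than $C$. Then the probability that a given library pair is a fixed point does not tend to one.*

For example, this applies to noise with the symmetric density $\frac32(1+|t|)^{-4}$, which has variance $1$.

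*Proof* There are $c>0$ and arbitrarily large $t$ with $\Pr(|a|>t)\ge ct^{-4}\log^2t$. For each such $t$, take the largest network size $n$ with $2n/\sqrt m\le t$. Then $t$ has order $\sqrt{n\log n}$. By the central limit theorem, each of the events $w\ge\sqrt m$ and $w\le-\sqrt m$ has probability at least $1/10$ for large $m$. Along this sequence of sizes, therefore,

$$
q:=\Pr(\tilde w<-2n)\ge\tfrac1{10}\Pr(|a|>t)\ge c'n^{-2}
$$

for some $c'>0$. Also $q\to0$ by Chebyshev's inequality. So we can choose a set $\Lambda$ of matrix positions with $|\Lambda|q\to\kappa$ for some $\kappa\in(0,1)$.

Any two weights are independent, because they either share a row or a column, or depend on disjoint variables. By Bonferroni's inequality, some weight in $\Lambda$ is below $-2n$ with probability at least $\kappa-\kappa^2/2-o(1)$.

For each weight, the sum of the other weights in its row is independent of it, with mean $n-1$ and variance at most $\nu mn=o(n^2)$. So the probability that some weight in $\Lambda$ is below $-2n$ while this sum exceeds $2n$ is at most $|\Lambda|q\cdot o(1)=o(1)$. Hence some row sum is negative with probability at least $\kappa-\kappa^2/2-o(1)$. ∎

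### 4.2 Error correction

We use Kolmogorov's lower exponential bound [14, Lemma 8.1]. For every $\delta>0$ there are $K_\delta,\varepsilon_\delta>0$ with the following property. Let $\zeta_h$ be finitely many independent mean zero variables with $|\zeta_h|\le M$ and total variance $\Sigma^2>0$. If $t\ge K_\delta\Sigma$ and $tM\le\varepsilon_\delta\Sigma^2$, then

$$
\Pr\Big(\sum_h\zeta_h>t\Big)\ge\exp\Big(-\frac{(1+\delta)t^2}{2\Sigma^2}\Big). \tag{8}
$$

**Proposition 2** *Fix $0\le\rho<1/2$ and $\theta>(1-2\rho)^2$, and let $m=\lfloor\theta C\rfloor$. Apply a stimulus with $\lfloor\rho N\rfloor$ errors to a layer of size $N=\min(n,p)$. Then the first update leaves an error with high probability.*

*Proof* We may assume $n\le p$. Put $d=1-2\rho$. The net input of the first neuron in the second layer is $D+\sum_{h\ge2}c_hy_{1h}$, where

$$
D=\sum_is_ia_{1i},\qquad c_h=\sum_is_ia_{1i}x_{ih}.
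$$

Let $Q=\sum_ia_{1i}^2$ and $\Sigma^2=\sum_{h\ge2}c_h^2$. By the law of large numbers, $D/n\to d$ and $Q/n\to\nu$ in probability. Given the $a_{1i}$, the $c_h$ are independent, with second moment $Q$ and fourth moment at most $3Q^2$. By the Chebyshev and Markov inequalities, for each fixed $\delta\in(0,1)$ the event

$$
A=\Big\{D\le(1+\delta)dn,\quad\Big|\frac{\Sigma^2}{\nu nm}-1\Big|\le\delta,\quad\max_h|c_h|\le n^{4/5}\Big\}
$$

has high probability.

Condition on values of the $x_{ih}$ and $a_{1i}$ in $A$. For large $n$, (8) applies with $\zeta_h=-c_hy_{1h}$, $t=(1+\delta)dn$ and $M=n^{4/5}$. It shows that the net input is negative with probability at least

$$
\exp\Big(-\frac{(1+\delta)^3d^2\,n}{2(1-\delta)\nu m}\Big).
$$

Since $n/(2\nu m)\sim(\log n)/\theta$ and $d^2<\theta$, a small enough $\delta$ makes this at least $n^{-\kappa}$ for a constant $\kappa<1$.

Now condition on the $x_{ih}$ only. With high probability, they give $A$ conditional probability at least $1/2$. The $p$ net inputs are conditionally independent and identically distributed. So, for such $x_{ih}$, the probability that none is negative is at most $(1-n^{-\kappa}/2)^p\to0$. ∎

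With $\rho=0$, this shows that the constant in Theorem 1 is optimal. With $\rho>0$ and $(1-2\rho)^2<\theta<1-2\rho$, it shows that the factor $1-2\rho$ fails for one-step recall.

## 5 Conclusion

For random library pairs and layers of proportional size, one tail estimate gives the capacity bound (1) for both fault models, including its endpoint. The estimate uses only truncation, a Taylor expansion and the Fourier transform of the Cauchy density. For multiplicative noise of finite variance, the bound is valid if and only if (T) holds. Under (T), a fraction $\rho<1/2$ of independently placed input errors is corrected with high probability in one step when $m\le(1-2\rho)^2C$, and in $O(\log n)$ steps when $m\le(1-2\rho)C$.
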